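\documentclass[11pt]{article}
\usepackage{fullpage,enumerate,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\Ty{\mathcal{T}}
\def\M{\mathcal{M}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{Small minorities can destabilize mirror descent\\ in monotone anonymous nonatomic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Online Mirror Descent with vanishing, nonsummable steps $\beta_n$ in monotone anonymous games, under Hadikhanloo's convexity, compactness and unique minimiser assumptions. Play converges if $\sum\beta_n^2<\infty$, the gradient errors $\eps_n$ satisfy $\sum\beta_n\eps_n<\infty$, and the initial scores are integrable. We prove that all three conditions are sharp, the first among nonincreasing steps. The counterexamples have intervals as action sets and linear-quadratic costs, and they exist for every continuous strongly convex regularizer, including the entropy. In them, ever smaller minorities repeatedly drive nearly the whole population away from equilibrium. In uniformly convex monotone first-order mean field games, with the Euclidean regularizer and a slack velocity constraint, all three conditions can be dropped as long as $\eps_n\to0$.
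\end{abstract}

\tableofcontents

\section{Introduction}

In a first-order mean field game (MFG; Lasry, Lions \cite{LL}, Huang, Malham\'e, Caines \cite{HMC}) each member of a continuum of players steers a path $\gamma$ from a given starting point and pays
\begin{equation}\label{MFGcost}
J(\gamma,\eta)=\int_0^T\big(L(\gamma_t,\dot\gamma_t)+f(\gamma_t,m_t)\big)\,\d t+g(\gamma_T,m_T).
\end{equation}
Here $\eta$ is the distribution of all the paths and $m_t$ is its marginal at time $t$. Hadikhanloo \cite{H} treated this as an instance of an \emph{anonymous game}: there is one cost function $J(a,\eta)$, and each player $i$ has a personal action set $A_i$. He proved that two learning procedures reach the equilibrium when $J$ is monotone. One is fictitious play. The other, for convex costs, is Online Mirror Descent (OMD), in which each player accumulates gradients in a score and turns the score into an action by means of a regularizer.

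The OMD theorem of \cite{H} uses the steps $\beta_n=1/n$, exact gradients and bounded initial scores $\Phi_1$. Its proof extends to nonsummable steps and to gradient errors of size $\eps_n$, provided that
\begin{equation}\label{three}
\sum_n\beta_n^2<\infty,\qquad \sum_n\beta_n\eps_n<\infty,\qquad \int\|\Phi_1\|\,\d\lambda<\infty,
\end{equation}
where $\lambda$ is the distribution of players. It is natural to suspect that these conditions come only from the proof. With finitely many players and exact gradients, Mertikopoulos and Zhou \cite[Section 4]{MZ} obtain convergence in strictly monotone games for vanishing nonsummable steps and arbitrary initial scores. They need a reciprocity property of the regularizer, which is automatic on an interval. In continuous time, convergence is known for strictly monotone population games with finitely many actions (Hadikhanloo, Laraki, Mertikopoulos, Sorin \cite{HLMS}) and for strictly monotone MFGs with finitely many states (P\'erolat et al.\ \cite{P}). Dong, Wang, Yu \cite{DWY} treat heterogeneous populations when the game itself is regularized.

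We show that for a continuum of players none of the conditions \eqref{three} can be weakened (Theorem \ref{main}). Fix a continuous strongly convex regularizer on $[-1,1]$ and vanishing nonsummable steps. Then OMD fails to converge in some monotone game, from some initial scores, in each of the following situations:
\begin{enumerate}[(a)]
\item the steps are nonincreasing and $\sum\beta_n^2=\infty$, as for the usual no-regret choice $1/\sqrt n$;
\item errors of a prescribed size $\eps_n\to0$ are allowed, and $\sum\beta_n\eps_n=\infty$;
\item only a prescribed sublinear moment of the initial scores is required to be finite.
\end{enumerate}
Cases (b) and (c) include the steps $1/n$ of \cite{H}. In the examples each player chooses a number in $[-1,1]$, at a cost that is a strictly convex quadratic in this number and is affine in $\eta$. Fictitious play converges in all of them. Under OMD, a fraction of the players as close to $1$ as we like approaches the endpoints infinitely often, although its equilibrium action is $0$. We know of no earlier example of this kind.

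The examples need players with arbitrarily flat costs. For uniformly convex first-order MFGs, with the Euclidean regularizer and a slack velocity constraint, we prove that the conditions \eqref{three} can be replaced by $\beta_n,\eps_n\to0$ (Theorem \ref{MFG}).

The quantities in \eqref{three} measure how much the Fenchel coupling, which serves as an energy, can receive over the whole play. If one of them is infinite, a very small group of players can collect a large energy without affecting anyone else. The main work is to pass this energy to the majority faster than the majority dissipates it. We do so with an infinite chain of groups, each of which sets off a larger and faster one.

Several ingredients have precedents. Bailey and Piliouras \cite{BP} showed that discretization pushes mirror descent outwards in zero-sum games. Cai et al.\ \cite{C} showed that accumulated scores can delay convergence in matrix games. The relation between large scores and best replies is studied by Hofbauer, Sorin, Viossat \cite{HSV}. The use of pumps, delays and gates to move energy between scales is in the spirit of Tao's construction \cite{T} for an averaged Navier--Stokes equation.

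Section 2 describes the games. Section 3 defines the algorithm and records the sufficiency of \eqref{three}. Section 4 contains the counterexamples, and Section 5 treats first-order MFGs. A standard scaling lemma is proved in the Appendix.

\section{Anonymous Games}

\subsection{Model}

We use the framework of \cite{H}. A game $G=(I,\lambda,V,(A_i)_{i\in I},J)$ has a nonatomic probability space $(I,\lambda)$ of players, with $I$ Polish, and action sets $A_i$ in a metric space $V$. A profile is a measurable selection $\Psi(i)\in A_i$. It has the distribution $\eta=\Psi\sharp\lambda$, and it is an equilibrium if $\Psi(i)$ minimises $J(\cdot,\eta)$ on $A_i$ for almost every $i$. Let $\mathcal K$ be the closed convex hull of all such distributions for the Wasserstein distance $\d_1$.

\begin{definition}
We call $G$ \emph{regular} if the following hold.
\begin{enumerate}[(i)]
\item The map $i\mapsto A_i$ is continuous, with compact and uniformly bounded values. The set $\mathcal K$ is compact, $J$ is lower semicontinuous on $V\times\mathcal K$, and $\min_{A_i}J(\cdot,\eta)$ is continuous in $(i,\eta)$. For each $\eta\in\mathcal K$ almost every player has a unique minimiser.
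\item $J$ is monotone: $\int(J(a,\eta)-J(a,\eta'))\,\d(\eta-\eta')(a)\ge0$ on $\mathcal K$, all the integrals being finite.
\item The $A_i$ are convex and uniformly bounded in a normed space $W\subseteq V$. Each $J(\cdot,\eta)$ is convex on $W$, with a subgradient $\nabla J(a,\eta)$ that is bounded on $\bigcup_iA_i$, uniformly in $\eta$.
\end{enumerate}
\end{definition}

A regular game has exactly one equilibrium $\tilde\Psi$ \cite[Theorems 2.1 and 2.2]{H}. We write $\tilde\eta=\tilde\Psi\sharp\lambda$.

\subsection{Affine Games}

An \emph{affine game} is given by a countable set $\Ty$ of types, masses $\mu_j>0$ with $\sum\mu_j\le1$, a point $x^*\in[-1,1]^{\Ty}$, numbers $\kappa_j,c_j\ge0$ and a skew-symmetric matrix $S$. We require that $c_j=0$ unless $x_j^*=-1$, and that
$$\sum_j(\kappa_j+c_j)+\sum_{j,l}|S_{jl}|<\infty.$$
The game is \emph{strict} if every $\kappa_j>0$. Any missing mass goes to one more type, with $\kappa=1$ and $x^*=0$, which interacts with nobody.

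To these data we associate the anonymous game with $I=\Ty\times[0,1]$, where $\Ty$ is discrete, $\lambda=\sum_j\mu_j\delta_j\otimes\mathrm{Leb}$, $V=W=\ell^2(\Ty)$, $A_{(j,t)}=[-1,1]\,\mathbf e_j$ and
$$J(a,\eta)=\sum_j\Big(\frac{\kappa_j}2a_j^2+(c_j-\kappa_jx_j^*)a_j\Big)+\Big\langle a,\;S\Big(\int a'\,\d\eta(a')-(\mu_lx_l^*)_l\Big)\Big\rangle .$$
If the players of each type $l$ choose $x_l\mathbf e_l$, the marginal cost of type $j$ is
\begin{equation}\label{D}
D_j(x)=c_j+\kappa_j(x_j-x_j^*)+\sum_lS_{jl}\,\mu_l\,(x_l-x_l^*).
\end{equation}

\begin{lemma}\label{regular}
A strict affine game is regular, and in its equilibrium type $j$ plays $x_j^*\mathbf e_j$. Fictitious play converges in it.
\end{lemma}
\begin{proof}
The action sets are locally constant, and $J$ is continuous and strictly convex on each of them. Every $\eta\in\mathcal K$ gives mass at least $\sum_{j\in F}\mu_j$ to $\bigcup_{j\in F}[-1,1]\mathbf e_j$, for every finite $F$. So $\mathcal K$ is tight with uniformly bounded supports, hence compact. The integral in (ii) vanishes because $S$ is skew, and (iii) is clear. Since $D_j(x^*)=c_j$, the profile $x^*$ is the equilibrium.

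Finally, $J(\cdot,\eta)-J(\cdot,\eta')$ is a linear form of norm at most $\|S\|\,\d_1(\eta,\eta')$. This gives the Lipschitz conditions of \cite[Theorem 3.1]{H} on the unit ball of $V$, and that theorem gives the convergence of fictitious play.
\end{proof}

\section{Online Mirror Descent}

\subsection{OMD algorithm and convergence result}

Let $h$ be bounded on $\bigcup_iA_i$ and strongly convex on each $A_i$, with a common modulus. We assume that $h_i^*(y)=\max_{a\in A_i}\langle y,a\rangle-h(a)$ is attained, at the point $Q_i(y)$. The maps $Q_i$ are then uniformly Lipschitz. From initial scores $\Phi_1:I\to W^*$, OMD produces
\begin{equation}\label{OMD}
\Psi_n(i)=Q_i(\Phi_n(i)),\quad \eta_n=\Psi_n\sharp\lambda,\quad
\Phi_{n+1}(i)=\Phi_n(i)-\beta_n\big(\nabla J(\Psi_n(i),\eta_n)+\zeta_n(i)\big).
\end{equation}
All these maps are taken to be measurable, and the errors satisfy $\|\zeta_n(i)\|\le\eps_n\le1$. Throughout the paper,
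$$\beta_n>0,\qquad\beta_n\to0,\qquad\sum_n\beta_n=\infty,\qquad\eps_n\to0 .$$
The next statement is a routine extension of \cite[Theorem 4.1]{H}, and the proof is the one given there.

\begin{proposition}\label{suff}
If $G$ is regular and \eqref{three} holds, then $\d_1(\eta_n,\tilde\eta)\to0$.
\end{proposition}
\begin{proof}
Put
$$\phi_n(i)=h(\tilde\Psi(i))+h_i^*(\Phi_n(i))-\langle\Phi_n(i),\tilde\Psi(i)\rangle\ge0,\qquad
\Gamma_n(i)=J(\Psi_n(i),\eta_n)-J(\tilde\Psi(i),\eta_n).$$
By convexity of $h_i^*$, the increment $\phi_{n+1}-\phi_n$ lies between the pairings of $\Phi_{n+1}-\Phi_n$ with $\Psi_n-\tilde\Psi$ and with $\Psi_{n+1}-\tilde\Psi$. Since $\|\Psi_{n+1}-\Psi_n\|\le C\beta_n$ and $J(\cdot,\eta_n)$ is convex,
\begin{equation}\label{step}
\phi_{n+1}-\phi_n\le-\beta_n\Gamma_n+C\beta_n(\beta_n+\eps_n),\qquad|\phi_{n+1}-\phi_n|\le C\beta_n .
\end{equation}
Monotonicity gives $\int\Gamma_n\,\d\lambda\ge\psi_n:=\int J(\cdot,\tilde\eta)\,\d(\eta_n-\tilde\eta)\ge0$. Hence $\sum\beta_n\psi_n<\infty$ by \eqref{three}. Also $|\psi_{n+1}-\psi_n|\le C\beta_n$, so $\sum_{l\ge n}\beta_l\psi_l\ge\psi_n^2/(4C)$, and $\psi_n\to0$. By the last step of the proof of \cite[Theorem 4.1]{H}, which uses only (i), this implies $\eta_n\to\tilde\eta$.
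\end{proof}

\subsection{OMD in Affine Games}

Fix a continuous $h_0:[-1,1]\to\R$ such that $h_0(x)-Kx^2/2$ is convex for some $K>0$, and put $h(x\mathbf e_j)=h_0(x)$. For $h_0(x)=x^2/2$ this is the regularizer $\frac12\|a\|^2$. Let $H(y)=\max_{|x|\le1}(xy-h_0(x))$ and $Q=H'$. The map $Q$ is nondecreasing and Lipschitz, and $Q(\pm\infty)=\pm1$. Since $h_0$ is bounded,
\begin{equation}\label{Q}
\big|H(y)-|y|\big|\le C,\qquad yQ(y)\ge|y|-C,\qquad\int_{-\infty}^0(1+Q)+\int_0^\infty(1-Q)<\infty .
\end{equation}
We fix $R\ge1$ with $Q(R)\ge0.99$ and $Q(-R)\le-0.99$.

Players of the same type will share their initial score. They then share their score $y_j$, the component of $\Phi$ along $\mathbf e_j$, and their action $x_j=Q(y_j)$ at every round. Let $\tau_n=\sum_{l<n}\beta_l$. On $[\tau_n,\tau_{n+1})$ we interpolate $y$ affinely, and we keep $x,\beta,\eps$ equal to their values at round $n$. We only use errors of the form $\zeta_n=-s_j\eps_nx_j\mathbf e_j$ with $s_j\in[0,1]$, and $s_j=0$ unless stated otherwise. Then \eqref{OMD} is exactly
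\begin{equation}\label{ODE}
y_j'(\tau)=-D_j(x(\tau))+s_j\,\eps(\tau)\,x_j(\tau).
\end{equation}

The \emph{energy} of type $j$ is $F_j(y)=H(y)+h_0(x_j^*)-x_j^*y\ge0$. If $x_j^*=0$, it differs from $|y|$ by a bounded amount. Write $\Delta$ for the increment over one round. The usual inequalities for a convex function with a $1/K$-Lipschitz derivative give
\begin{equation}\label{energy}
\Delta F_j=(x_j-x_j^*)\,\Delta y_j+B_j,\qquad\frac K2(\Delta x_j)^2\le B_j\le\frac1{2K}(\Delta y_j)^2 .
\end{equation}

\begin{remark}\label{cont}
One round of \eqref{ODE} is Lipschitz for the supremum distance. So on a bounded time interval the scores depend continuously on the coefficients. If types are added, the scores of the old types change there by at most a constant times the sum of the new $|S_{jl}|$.
\end{remark}

\section{Failure of Convergence in Anonymous Games}

\begin{theorem}\label{main}
Let $h_0$ be continuous and strongly convex on $[-1,1]$, let $\beta_n\to0$ with $\sum\beta_n=\infty$, and let $\delta\in(0,1)$. Consider any one of the following cases.
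\begin{enumerate}[(a)]
\item The steps are nonincreasing and $\sum\beta_n^2=\infty$. We require exact gradients and bounded $\Phi_1$.
\item A sequence $\eps_n\to0$ in $[0,1]$ with $\sum\beta_n\eps_n=\infty$ is given. We require $\|\zeta_n\|\le\eps_n$ and bounded $\Phi_1$.
\item A nondecreasing $\Xi:\R_+\to\R_+$ with $\Xi(t)=o(t)$ at infinity is given. We require exact gradients and $\int\Xi(\|\Phi_1\|)\,\d\lambda<\infty$.
\end{enumerate}
Then there are a strict affine game, a run of OMD meeting the requirements, and rounds $n_m\to\infty$ with the following property. Every player in a set of measure $1-\delta$ has $\tilde\Psi(i)=0$ and $\|\Psi_{n_m}(i)\|\to1$. In particular,
$$\limsup_{n\to\infty}\d_1(\eta_n,\tilde\eta)\ge1-\delta .$$
\end{theorem}

The proof has three steps. We first build a chain of types in which one long pulse, applied to arbitrarily light types, sends every type to an endpoint. Next we show that a single type, called a gate, can deliver the pulse. Finally we build small blocks of types that keep their gate shut while they collect energy, and then open it. The game consists of the chain and infinitely many blocks. In cases (a) and (c) we set $\eps_n=0$.

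\subsection{The Chain}

Level $j\ge1$ of the chain has two types $j^+$ and $j^-$, each of mass $\mu_j=(1-\delta)2^{-j-1}$, with $x^*=0$. Put
$$d_j=\tfrac12(x_j^++x_j^-),\qquad z_j=\tfrac12(x_j^+-x_j^-),\qquad\theta=\tfrac18,\qquad\nu=\tfrac1{512},$$
and $d_j=z_j=0$ for $j\le0$. The marginal costs are $D_{j^\pm}(x)=(\M x)_j^\pm/\mu_j$, where
\begin{equation}\label{M}
-(\M x)_j^\pm=\theta^j\Big(2\nu z_{j+2}\pm\big(z_{j+1}-8z_{j-1}-\tfrac14d_{j-2}\big)-\nu x_j^\pm\Big).
\end{equation}
The off-diagonal part of $-\M$ has the quadratic form
$$2\sum_j\theta^j\big(2\nu d_jz_{j+2}+z_jz_{j+1}-8z_jz_{j-1}-\tfrac14z_jd_{j-2}\big).$$
This vanishes because $8\theta=1$ and $\theta^2/4=2\nu$, so the off-diagonal part is skew. The coefficients in \eqref{D} are $O(2^{-j})$ at level $j$, and the chain is therefore a strict affine game. For actions $x$ in $[-1,1]$ we have
\begin{equation}\label{Mprop}
\langle x,\M x\rangle=\nu\sum_{j,\pm}\theta^j(x_j^\pm)^2,\qquad
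|(\M x)_j^\pm|\le10\,\theta^j,\qquad
\sum_{j,\pm}\frac{((\M x)_j^\pm)^2}{\mu_j}\le C\langle x,\M x\rangle .
\end{equation}
The last bound holds because \eqref{M} involves only the levels within distance $2$ of $j$, and $\theta^j\le C\mu_j$.

For $k\ge0$, let $X^k$ be the profile whose level $j$ is $(0,0)$ if $j<k-1$, is $(1,1)$ if $j\in\{k-1,k\}$, and is $(1,-1)$ if $j>k$. For $k\ge2$, let $P^k$ be the vector whose level $j$ is $(0,0)$ if $j<k$, is $(1-\nu)\theta^k(1,1)$ if $j=k$, and is $16\theta^j(1,-1)$ if $j>k$. From \eqref{M} we get the following values.
\begin{equation}\label{table}
\begin{array}{c|c|c|c|c}
 & j<k-1& j=k-1& j=k& j=k+1\\ \hline
-\theta^{-j}(\M X^k)_j^\pm&0&\nu&\nu\pm1&2\nu\pm(1-\nu-\frac14d_{k-1})
\end{array}
\end{equation}
Here $d_{k-1}\in\{0,1\}$. Define
$$b^k=\tfrac14P^k+\M X^k .$$
This vector vanishes below level $k-1$, and its entries at level $j$ have modulus at most $14\theta^j$.

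The next lemma describes the chain when the scores are large, so that $Q$ acts as a sign function. The variable $P$ stands for the scores multiplied by the masses.

\begin{lemma}\label{cascade}
Let $k\ge2$ and $t_*>0$. Suppose that $P$ has Lipschitz coordinates, that $X$ has measurable coordinates in $[-1,1]$, and that almost everywhere on $(0,1.3t_*)$
$$P'=-\M X+b^k\,\mathbf 1_{(0,t_*)},\qquad X_j^\pm=\sign P_j^\pm\ \text{ wherever }P_j^\pm\ne0 .$$
If $P(0)=0$, there is a time $t<1.3t_*$ at which $P_j^+>0>P_j^-$ for all $j\ge1$.
\end{lemma}
\begin{proof}
We exhibit one solution $(\hat P,\hat X)$ and then prove uniqueness.

On $(0,t_*)$ take $\hat X=X^k$ and $\hat P=tP^k/4$. After that come the phases $l=k,k-1,\dots,0$, in this order. Phase $l$ has $\hat X=X^l$ and length $\ell_l=511^{\,l-k}t_*/4$. Together the phases last less than $1.01\ell_k<0.3t_*$. We check the sign condition using \eqref{table}.

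A level $j>k$ starts phase $k$ with modulus $16\theta^j\ell_k$, and afterwards it moves by at most $10.1\theta^j\ell_k$. So it keeps its signs.

A level $j<k$ stays at zero until phase $j+1$. During that phase both of its coordinates rise to $\nu\theta^j\ell_{j+1}=(1-\nu)\theta^j\ell_j$. For $j=k$, the number $(1-\nu)\theta^j\ell_j$ is also the value at the start of phase $j$.

Now let $1\le j\le k$. In phase $j$ the coordinate $\hat P_j^+$ increases, while $\hat P_j^-$ decreases and reaches zero exactly at the end. In phase $j-1$ both $\hat P_j^+$ and $-\hat P_j^-$ increase at rate at least $\theta^j/2$. The later phases last less than $\ell_{j-1}/510$ in total, and the speed is at most $10\theta^j$, so the signs do not change again. Thus $(\hat P,\hat X)$ is a solution, and it has the required signs at the end of phase $0$.

Suppose that $P=\hat P$ up to a time $t_0$ before the end of phase $0$. On a short interval after $t_0$, both $\hat X$ and $\hat P'$ are constant. The nonzero coordinates of $\hat P(t_0)$ at level $j$ have modulus at least $c\theta^j$, with $c>0$ independent of $j$, and all speeds are at most $24\theta^j$. So $X=\hat X$ in these coordinates on a common short interval.

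Let $Z$ be the set of the other coordinates. For $\iota\in Z$, either $\hat P_\iota'=0$ or $\hat X_\iota=\sign\hat P_\iota'$. In both cases $(X_\iota-\hat X_\iota)\hat P_\iota'\le0$. The function $E=\sum_{\iota\in Z}(|P_\iota|-\hat X_\iota P_\iota)$ is nonnegative and vanishes at $t_0$. Since $|P_\iota|'=X_\iota P_\iota'$ almost everywhere,
$$E'=\langle X-\hat X,P'\rangle=\langle X-\hat X,\hat P'\rangle-\langle X-\hat X,\M(X-\hat X)\rangle\le-\langle X-\hat X,\M(X-\hat X)\rangle .$$
By \eqref{Mprop}, $X=\hat X$ almost everywhere on the interval. Hence $P=\hat P$ until the end of phase $0$.
\end{proof}

\subsection{Gates}

For a type with $x_j^*=-1$ we write $\xi_j=1+x_j\in[0,2]$. A \emph{block} is a finite set of types with a distinguished type $g$, its \emph{gate}, such that $x_g^*=-1$ and $c_g>0$. A block interacts with the outside only through its gate and the chain. For some $k\ge2$, we
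$$\text{add }\ \frac{(b^k)_j^\pm\,\xi_g}{2\mu_j}\ \text{ to }(y_j^\pm)',\qquad\text{and add }\ -\frac{\langle b^k,x\rangle}{2\mu_g}\ \text{ to }y_g' .$$
This is the skew interaction $S_{g,j^\pm}=(b^k)_j^\pm/(2\mu_j\mu_g)$.

Each of our blocks has a speed $s\in(0,1]$. Once $s$ and $\mu_g$ are fixed, we always take $k$ so large that $\sum_{j,\pm}|S_{g,j^\pm}|\le s/100$. The term added to $y_g'$ then has the form $s\,r(\tau)$ with $|r|\le0.01$, whatever the chain does.

The \emph{size} of a block is the sum of its masses, of its $\kappa_j$ and $c_j$, and of all $|S_{jl}|$ with an index in the block. A \emph{network} is a strict affine game formed by the chain and finitely many blocks, together with initial scores that vanish on the chain. The chain and the gates have no errors.

\begin{definition}
Attach to a fixed network one more block, which depends on an index $N$ and has $k$ independent of $N$. We say that these blocks \emph{emit a pulse} if there are $t_*>0$, times $\sigma_N$ and scales $a_N\to\infty$ with $a_N=o(\sigma_N)$ such that their gates satisfy
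$$\sup_N\int_0^{\sigma_N}\xi_g\,\d\tau<\infty,\qquad
\xi_g(\sigma_N+a_Nt)\overset{*}{\rightharpoonup}2\cdot\mathbf 1_{(0,t_*)}(t)\quad\text{in }L^\infty(0,1.3t_*).$$
\end{definition}

\begin{lemma}\label{ignite}
If the blocks emit a pulse, then along a subsequence there are rounds $n_N\to\infty$ at which $x_j^\pm\to\pm1$ for every level $j$.
\end{lemma}
\begin{proof}
The constants and the $o(\tau)$ terms below do not depend on $N$. Multiply \eqref{energy} by $\mu_j$ and sum over the types of the fixed network. The skew terms among these types cancel, $c_j(x_j-x_j^*)\ge0$, and the new gate contributes a bounded total. So for $\tau\le\sigma_N$,
$$\int_0^\tau\sum_j\mu_j\kappa_j(x_j-x_j^*)^2\le C+C\int_0^\tau(\beta+\eps)=o(\tau).$$
By Cauchy--Schwarz, $\int_0^\tau|x_j-x_j^*|=o(\tau)$ for each of these types.

Let $g'$ be a gate of the fixed network. The coefficients in \eqref{D} are summable, so $y_{g'}(\tau)\le C-c_{g'}\tau/2$ for $\tau\le\sigma_N$. By \eqref{Q}, $\int_0^{\sigma_N}\xi_{g'}\le C$. Since speeds are bounded and $a_N=o(\sigma_N)$, we also have $\xi_{g'}\to0$ uniformly on $[\sigma_N,\sigma_N+1.3t_*a_N]$.

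Let $\mathcal E=\sum_{j,\pm}\mu_jF_{j^\pm}$ be the energy of the chain, and let $\bar\xi$ be the sum of $\xi$ over all the gates. By \eqref{energy} and \eqref{Mprop},
$$\Delta\mathcal E\le-\beta_n(1-C\beta_n)\langle x,\M x\rangle+C\beta_n\bar\xi .$$
Since $\beta_n\to0$, the energy $\mathcal E$ is bounded on $[0,\sigma_N]$, uniformly in $N$. In particular $y_j^\pm(\sigma_N)/a_N\to0$.

Apply Lemma \ref{scaling} to the chain. The limits $P_j^\pm=\mu_jY_j^\pm$ and $X$ satisfy the hypotheses of Lemma \ref{cascade}. With $t$ given by that lemma, take the rounds that contain the times $\sigma_N+a_Nt$.
\end{proof}

\subsection{Blocks that Emit a Pulse}

In this subsection the new types have $\kappa_j=0$. We write $\Pi(\tau)=\int_0^\tau\xi_g$ for the new gate.

\begin{lemma}\label{pump}
In cases (a) and (b), every network of total mass less than $1$ admits a sequence of blocks of arbitrarily small size that emit a pulse. Their initial scores are bounded by a constant that depends only on $h_0$.
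\end{lemma}
\begin{proof}
The block has four types $u,v,w,q$ of mass $\mu$ and a gate $g$ of mass $\alpha\mu$, where $\alpha\le1/8$. We take $x_u^*=x_v^*=0$, $x_g^*=x_w^*=x_q^*=-1$ and
\begin{equation}\label{block1}
\begin{aligned}
y_u'&=s(x_v+\eps x_u), & y_u(0)&=0,\\
y_v'&=s(-x_u+\eps x_v-\alpha\xi_g), & y_v(0)&=R_1,\\
y_g'&=s(x_v-\tfrac12+\xi_w+r), & y_g(0)&=0,\\
y_w'&=\omega\xi_q-s\alpha\xi_g, & y_w(0)&=-101R,\\
y_q'&=-\omega\xi_w, & y_q(0)&=301R .
\end{aligned}
\end{equation}
This is \eqref{ODE} with $c_g=s/2$, $S_{vu}=S_{vg}=S_{wg}=s/\mu$, $S_{qw}=\omega/\mu$ and $s_u=s_v=s$. The number $R_1$ is chosen with $F_v(R_1)>1+2\max_{[-R,R]}F_v$.

The pair $(u,v)$ rotates and collects energy, and the pair $(w,q)$ is a timer. We put $\omega=50R/\Lambda$ with $\Lambda$ large. The parameters are chosen in the order $\mu,s,\alpha,k,\Lambda$. The size is small if $\mu$, $s/\mu$ and $\omega/\mu$ are small.

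\emph{Step 1: the opening time.} Stop at the first time at which $\tau=3\Lambda$, or $s\alpha\Pi=1$, or both $\tau\ge1.04\Lambda$ and $y_g=0$. Until then $y_q\ge R$, so $\xi_q\in[1.99,2]$ and
$$-101R-1+99.5R\,\tau/\Lambda\le y_w\le-101R+100R\,\tau/\Lambda .$$
Hence, for large $\Lambda$, we have $\xi_w\le0.01$ when $\tau\le\Lambda$ and $\xi_w\ge1.99$ when $\tau\ge1.04\Lambda$.

By \eqref{energy}, the energy $\mathcal F=F_u+F_v$ satisfies
\begin{equation}\label{pumpE}
\Delta\mathcal F=s\beta_n\big(\eps_n(x_u^2+x_v^2)-\alpha\xi_gx_v\big)+B_u+B_v .
\end{equation}
It follows that
\begin{equation}\label{sub}
|y_u|+|y_v|\le C+C\int_0^\tau(\beta+\eps)=o(\tau),\qquad s\int_0^\tau x_v=y_u-s\int_0^\tau\eps x_u=o(\tau),
\end{equation}
uniformly in $\alpha,k,\Lambda$. The quantity $\xi_w-\frac12+r$ lies in $[-0.51,-0.48]$ up to time $\Lambda$, and in $[-0.51,1.51]$ at all times. Therefore
$$-C-0.52s\tau\le y_g\le C-0.3s\tau\quad(\tau\le1.04\Lambda),\qquad y_g'\ge0.48s\quad(\tau\ge1.04\Lambda).$$
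By \eqref{Q}, these bounds give $\Pi\le\Pi_0$ up to the stopping time, with $\Pi_0$ independent of $\alpha,k,\Lambda$.

Fix $\alpha$ with $s\alpha\Pi_0\le1/2$, and then fix $k$. For large $\Lambda$ we must stop because $y_g=0$, at a time $\sigma(\Lambda)\in(1.04\Lambda,2.3\Lambda)$. The bound $y_g'\ge0.48s$ persists a little beyond this time. By Remark \ref{cont}, $\sigma(\Lambda)$ is continuous in $\Lambda$.

\emph{Step 2: the energy grows.} First take $\omega=0$. The estimates for $\tau\le\Lambda$ then hold for all $\tau$, so $s\alpha\Pi(\infty)\le1/2$. By \eqref{pumpE}, $\mathcal F+s\alpha\Pi$ does not decrease from round to round. So $\mathcal F$ has a limit, and by the choice of $R_1$ we have $\max(|x_u|,|x_v|)\ge0.99$ at every round. We claim that the limit is infinite. In case (b) this follows at once from \eqref{pumpE}.

In case (a), suppose that the limit is finite. Then $y_u$ and $y_v$ are bounded, and by \eqref{block1} so are the integrals of $x_u$ and $x_v$ over all intervals. Cut the rounds into consecutive groups of duration between $\ell$ and $\ell+\beta_1$. Take $\ell$ so large that the means of $x_u$ and $x_v$ over each group lie in $[-\frac14,\frac14]$. Within each group, one of these two actions then varies by at least $1/2$.

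Let $\bar\beta_m$ be the last step of group $m$. The steps are nonincreasing, so the group has at most $(\ell+\beta_1)/\bar\beta_m$ rounds. By \eqref{energy} and Cauchy--Schwarz, the sum of $B_u+B_v$ over the group is at least $c\bar\beta_m$, with $c>0$ fixed. Hence $\sum_m\bar\beta_m<\infty$. But the sum of $\beta_n^2$ over group $m+1$ is at most $(\ell+\beta_1)\bar\beta_m$. This contradicts $\sum\beta_n^2=\infty$ and proves the claim.

Given $E>0$, choose a round at which $\mathcal F\ge E+2$ for $\omega=0$. For all large $\Lambda$, we have $\mathcal F\ge E+1$ at that round by Remark \ref{cont}. By \eqref{pumpE}, $\mathcal F\ge E$ at all later rounds up to $\sigma(\Lambda)$.

\emph{Step 3: the phase at the opening time.} Write $(y_u,y_v)=\rho(\sin\vartheta,\cos\vartheta)$. By Step 2 there is a fixed $\tau_0$ such that, for all large $\Lambda$, the radius $\rho$ is as large as we wish on $[\tau_0,\sigma(\Lambda)]$, and $\eps\le1/8$ there. By \eqref{Q}, on this interval
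$$\rho^2\vartheta'=y_vy_u'-y_uy_v'\ge s\big((1-2\alpha-\eps)(|y_u|+|y_v|)-C\big)\ge s\rho/2 .$$
With \eqref{sub} this gives $\vartheta'\ge c/(1+\tau)$. Choose $\vartheta(\tau_0)$ continuously for $\omega$ near $0$. Then $\vartheta(\sigma(\Lambda))$ is continuous in $\Lambda$ and tends to infinity. So it belongs to $2\pi\mathbb Z$ along a sequence $\Lambda_N\to\infty$.

Put $\sigma_N=\sigma(\Lambda_N)$ and $a_N=y_v(\sigma_N)/s$. By Step 2 and \eqref{sub}, $a_N\to\infty$ and $a_N=o(\sigma_N)$. At time $\sigma_N$ we have $y_u=y_g=0$ and $y_w=O(1)$.

\emph{Step 4: the pulse.} Along a subsequence, Lemma \ref{scaling} gives a limit with $Y_v(0)=s$, $Y_u(0)=Y_g(0)=Y_w(0)=0$ and
$$Y_u'=sX_v,\quad Y_v'=-s\big(X_u+\alpha(1+X_g)\big),\quad Y_g'=s\big(X_v+\tfrac12+X_w+r\big),\quad Y_w'=-s\alpha(1+X_g),$$
where $|r|\le0.01$. Until the first zero $t_1$ of $Y_v$ we have $X_v=1$, $Y_u=st$ and $Y_g'\ge0.49s$. Thus $X_u=X_g=1$ on $(0,t_1)$, and $t_1=1/(1+2\alpha)$. Moreover $Y_w<0$ for all $t>0$, so $X_w=-1$ and $0<Y_g(t_1)\le0.51st_1$.

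On $(t_1,2t_1)$ we still have $Y_u>0$. Hence $Y_v<0$ and $Y_g'\le-1.49s$ there. So $Y_g$ is positive up to a time $t_*\le1.35t_1$ and negative on $(t_*,2t_1)$. Since $1.3t_*<2t_1$, the blocks emit a pulse.
\end{proof}

\begin{lemma}\label{reservoir}
In case (c), every network of total mass less than $1$ admits a sequence of blocks of arbitrarily small size that emit a pulse. Their initial scores have modulus at most $R$, except for two types whose contribution to $\int\Xi(\|\Phi_1\|)\,\d\lambda$ tends to zero.
\end{lemma}
\begin{proof}
The block has types $g,w,p,q$ of masses $\alpha\mu,\mu,\mu',\mu'$, all with $x^*=-1$, where $\alpha\le1$. With $\omega=s\mu'/\mu$, let
$$\begin{aligned}
y_g'&=s(\xi_w-1+r), & y_g(0)&=0,\\
y_w'&=\omega(\xi_q-2\xi_p)-s\alpha\xi_g, & y_w(0)&=-R,\\
y_p'&=s(2\xi_w-5), & y_p(0)&=s\Lambda,\\
y_q'&=-s\xi_w, & y_q(0)&=20s\Lambda .
\end{aligned}$$
Here $c_g=s$, $c_p=5s$, $S_{wg}=S_{qw}=s/\mu$ and $S_{wp}=2s/\mu$. Fix $\mu$ and $s/\mu$ small. Since $\Xi(t)=o(t)$, we can choose $\mu'=\mu'(\Lambda)$ so that, as $\Lambda\to\infty$,
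$$\mu'\to0,\qquad\mu'\Lambda\to\infty,\qquad\mu'\,\Xi(20s\Lambda)\to0 .$$

The score $y_p$ decreases at a rate between $s$ and $5s$, so it vanishes at a time $t_p\in[\Lambda/5,\Lambda]$. Also $y_q\ge4s\Lambda$ up to time $8\Lambda$. As long as $\tau\le8\Lambda$ and $s\alpha\Pi\le1$, it follows that
$$y_w(\tau)=2\omega\big(|\tau-t_p|-t_p\big)+o(\omega\Lambda),\qquad\text{where }\omega\Lambda\to\infty .$$
In addition, $y_w$ is nonincreasing on $[0,0.9t_p]$. For large $\Lambda$ we therefore have $\xi_w\le0.01$ up to time $1.9t_p$, and $\xi_w\ge1.99$ from time $2.1t_p$ on. So $y_g'\le-0.98s$ in the first period and $y_g'\ge0.98s$ in the second, while $|y_g'|\le1.01s$ always.

In particular $y_g\le-s\tau/2$ up to time $2.1t_p$. By \eqref{Q}, $\Pi\le\Pi_0$ until $y_g$ returns to zero, with $\Pi_0$ independent of $\alpha,k,\Lambda$. Fix $\alpha$ with $s\alpha\Pi_0\le1/2$, and then fix $k$. The estimates are now valid until the return, which takes place at a time $\sigma\in[3t_p,5t_p]$. The scale $a=y_w(\sigma)/s$ is of order $\omega\Lambda$, so $a\to\infty$ and $a=o(\sigma)$.

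Along a sequence $\Lambda_N\to\infty$, Lemma \ref{scaling} gives a limit with
$$Y_g'=s(X_w+r),\qquad Y_w'=-s\alpha(1+X_g),\qquad Y_g(0)=0,\qquad Y_w(0)=s .$$
The function $Y_g$ increases until $Y_w$ vanishes, at time $1/(2\alpha)$. After that $Y_w$ is negative and $Y_g'\le-0.99s$. So $Y_g$ is positive on some interval $(0,t_*)$ and negative afterwards.
\end{proof}

\subsection{Proof of the Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
We construct networks $G_m$, rounds $n_m$ and bounds $\delta_m>0$ by induction. Let $G_0$ be the chain, $n_0=0$ and $\delta_1=\delta/4$.

Suppose that $G_{m-1}$ and $\delta_m$ are given. By Lemma \ref{ignite}, together with Lemma \ref{pump} or Lemma \ref{reservoir}, we can attach a block of size less than $\delta_m$ so that
\begin{equation}\label{event}
\pm x_j^\pm>1-1/m\quad\text{for all }j\le m,\quad\text{at some round }n_m>n_{m-1}.
\end{equation}
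In case (c) we also make the contribution of the two exceptional types less than $\delta_m$. By Remark \ref{cont} we can give the new types small positive values of $\kappa_j$ without losing \eqref{event} or the bound on the size. This defines $G_m$. By the same remark there is $\delta_{m+1}\le\delta_m/2$ such that \eqref{event} survives the addition of any family of blocks of total size at most $2\delta_{m+1}$.

The union of the $G_m$ is a strict affine game, and \eqref{event} holds in it for every $m$. Its initial scores and errors meet the requirements of the case considered. The players of the chain have total mass $1-\delta$ and equilibrium action $0$. For the bound on $\d_1$, use as a $1$-Lipschitz test function the norm of the projection onto the coordinates of the chain.
\end{proof}

\begin{remark}
For the binary entropy we have $Q=\tanh$, and \eqref{ODE} has a second interpretation. A player in state $j$ chooses between the two pure actions $\pm1$, at the costs $\pm D_j(x)$, where $x_l$ is the mean action in state $l$. The recursion is then the multiplicative weights algorithm. This one-step MFG is strictly monotone, because
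$$\sum_j\mu_j\big(D_j(x)-D_j(x')\big)(x_j-x_j')=\sum_j\mu_j\kappa_j(x_j-x_j')^2 .$$
So multiplicative weights with steps $1/\sqrt n$ and exact feedback can fail to converge in a strictly monotone MFG with two actions and countably many states. The initial probabilities can be taken bounded away from $0$ and $1$.
\end{remark}

\section{Application to First Order Mean Field Games}

We return to the cost \eqref{MFGcost}. The distribution $\lambda=m_0$ has compact support $I\subset\R^d$. As in \cite[Section 5]{H}, let $W=H^1([0,T],\R^d)$ with $\|\gamma\|^2=|\gamma_0|^2+\|\dot\gamma\|_{L^2}^2$, and
$$A_i=\{\gamma\in W:\ \gamma_0=i,\ \|\dot\gamma\|_{L^2}\le\sqrt T M\},\qquad h(\gamma)=\tfrac12\|\gamma\|^2 .$$
Theorem 5.1 of \cite{H} gives convergence for the steps $1/n$ as a consequence of the general theorem. Under uniform convexity much more is true.

\begin{theorem}\label{MFG}
Assume the following.
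\begin{enumerate}[(i)]
\item The couplings $f,g$ are continuous, monotone and convex in $x$, and $L(x,v)-c|v|^2$ is convex for some $c>0$.
\item $J(\cdot,\eta)$ is differentiable on $W$, with gradient bounded on $\bigcup_iA_i$ uniformly in $\eta$.
\item There are $\varrho>0$ and an equilibrium $\tilde\Psi$ whose paths satisfy $\|\dot\gamma\|_{L^2}\le\sqrt TM-\varrho$.
\end{enumerate}
Then for all $\beta_n\to0$ with $\sum\beta_n=\infty$, all errors with $\eps_n\to0$, and every measurable $\Phi_1$,
$$\int_I\|\Psi_n(i)-\tilde\Psi(i)\|^2\,\d m_0(i)\to0 .$$
\end{theorem}

Condition (ii) is verified in \cite[Section 5.3]{H} under growth assumptions. The bound in (iii) holds when $M$ is strictly larger than an a priori bound on the optimal velocities. The proof controls the largest individual energy together with the mean energy. This rules out the storage used in Section 4.

\begin{proof}
We use $\phi_n$, $\Gamma_n$ and \eqref{step} from the proof of Proposition \ref{suff}. Put $e_n(i)=\|\Psi_n(i)-\tilde\Psi(i)\|^2$ and $\bar e_n=\int e_n\,\d m_0$. Since $Q_i$ is a projection, $2\phi_n\ge e_n$, with equality when the velocity constraint is inactive at $\Psi_n(i)$. By (iii),
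\begin{equation}\label{recip}
\min(2\phi_n,\varrho^2)\le e_n\le2\phi_n .
\end{equation}
Strong convexity and optimality give $J(\Psi_n(i),\tilde\eta)-J(\tilde\Psi(i),\tilde\eta)\ge ce_n(i)$. All paths stay in a fixed compact set. On this set and the measures it carries, $f$ and $g$ are bounded and uniformly continuous. The time marginals of $\eta_n$ and $\tilde\eta$ are at distance $O(\sqrt{\bar e_n})$. Using monotonicity for the first inequality below and uniform continuity for the second, we obtain a constant $C_1>0$ with
\begin{equation}\label{Gam}
\int\Gamma_n\,\d m_0\ge c\bar e_n,\qquad\Gamma_n(i)\ge ce_n(i)-\tfrac12c\varrho^2-C_1\bar e_n .
\end{equation}

Fix a small $\chi>0$ and a set $I'$ of measure at least $1-\chi$ on which $\Phi_1$ is bounded. Let $\bar\phi_n=\int_{I'}\phi_n\,\d m_0$ and $\hat\phi_n=\operatorname{ess\,sup}_{I'}\phi_n$. Since $\Gamma_n$ is bounded, \eqref{step} and \eqref{Gam} give
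\begin{equation}\label{mean}
\bar\phi_{n+1}-\bar\phi_n\le\beta_n\big(-c\bar e_n+C\chi+o(1)\big).
\end{equation}

Suppose that $n$ is large and $\hat\phi_n\ge2\varrho^2$. The players with $\phi_n<\varrho^2$ do not affect $\hat\phi_{n+1}$, and the others have $e_n\ge\varrho^2$ by \eqref{recip}. Hence
$$\hat\phi_{n+1}-\hat\phi_n\le\beta_n\big(-\tfrac12c\varrho^2+C_1\bar e_n+o(1)\big).$$
For small $\chi$, the quantity $U_n=\hat\phi_n+(C_1/c)\bar\phi_n$ therefore drops by at least $c\varrho^2\beta_n/4$ at such a round. At the other large rounds, $U_n\le U_*:=2\varrho^2(1+C_1/c)$. The increments of $U_n$ tend to zero and $\sum\beta_n=\infty$, so $\limsup U_n\le U_*$.

The bound $U_*$ does not depend on $\chi$. By \eqref{recip} there is $c'>0$, also independent of $\chi$, with $\bar e_n\ge c'\bar\phi_n$ for large $n$. Now \eqref{mean} gives $\limsup\bar\phi_n\le C\chi$. Finally $\bar e_n\le2\bar\phi_n+C\chi$, and $\chi$ is arbitrarily small.
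\end{proof}

\section{Appendix}

\begin{lemma}\label{scaling}
Consider a sequence of solutions $(y^N,x^N)$ of systems of the form \eqref{ODE}, with the same steps and regularizer, together with times $\sigma_N$ and scales $a_N\to\infty$. Suppose that for each $j$ in a countable set of common types, $(y_j^N)'$ is bounded uniformly in $N$ and $y_j^N(\sigma_N)/a_N$ converges. Then, along a subsequence and for all these $j$,
$$a_N^{-1}y_j^N(\sigma_N+a_Nt)\to Y_j(t)\ \text{ locally uniformly},\qquad x_j^N(\sigma_N+a_Nt)\overset{*}{\rightharpoonup}X_j(t)\ \text{ in }L^\infty(\R_+).$$
Each $Y_j$ is Lipschitz. Wherever $Y_j(t)\ne0$, we have $x_j^N(\sigma_N+a_Nt)\to\sign Y_j(t)$. If $(y_j^N)'$ is a fixed affine function of finitely many of these actions plus a uniformly bounded remainder, the same relation holds in the limit, with the remainder replaced by a weak-$*$ limit.
\end{lemma}
\begin{proof}
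The rescaled scores are equi-Lipschitz, and the actions and remainders are bounded. The Arzel\`a--Ascoli theorem, weak-$*$ compactness and a diagonal argument give the limits. The affine relations pass to the limit in integrated form. The steps are bounded, so $x_j^N(\tau)=Q(y_j^N(\tau)+O(1))$. The statement about signs then follows from $Q(\pm\infty)=\pm1$.
\end{proof}

\end{document}
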